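# THE MINIMAX DISTANCE BETWEEN SMOOTHED EMPIRICAL AND QUANTILE PROCESSES

Claude

*Autonomous unpublished manuscript*

We ask how small the Bahadur–Kiefer distance, taken uniformly over a compact subinterval of $(0,1)$, can be made by arbitrary estimators of a distribution function and its quantile function. For bounded densities that, near the quantiles concerned, stay away from zero and lie in a Hölder ball of order $\beta\ge1/2$, we find the exact minimax limit law. Kernel smoothers come arbitrarily close to it. Its constant is the optimal recovery constant of sup-norm density estimation whenever $\beta$ is not an even integer, but it is strictly larger for $\beta=2$. For $\beta<1/2$, smoothing cannot improve the minimax rate. In smooth, regular one-parameter families with strictly ordered quantiles, the best rate for consistent estimators is $n^{-1/2}$, $n^{-1}$ or zero, and we characterize the three cases.

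*Key words and phrases.* Bahadur–Kiefer representation, minimax lower bound, optimal recovery, plug-in property, Burgers equation.

## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ from a distribution function $F$ with density $f$ and quantile function $Q$. Write $F_n$ and $Q_n$ for the empirical distribution and quantile functions, and fix $0<c<a<b<d<1$. By a *pair* we mean any two real-valued estimators $G_n(x)$ of $F(x)$ and $R_n(t)$ of $Q(t)$, jointly Borel in the argument and the sample. They need not be monotone or inverse to each other. Put

$$H_n(x,t,p)=G_n(x)-t-p\,(x-R_n(t)). \tag{1.1}$$

The uniform distance between the empirical and quantile processes of the pair is

$$D_n=\sup_{a\le t\le b}n^{1/2}\big|H_n\big(Q(t),t,f(Q(t))\big)\big|. \tag{1.2}$$

Probability measures are completed, so that $D_n$ is measurable.

For $(F_n,Q_n)$ and smooth $F$, Kiefer (1970), following Bahadur (1966), proved that

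$$n^{1/4}(\log n)^{-1/2}D_n\to_{\mathscr D}\|B\|^{1/2},\qquad \|B\|=\sup_{a\le t\le b}|B(t)|, \tag{1.3}$$

where $B$ is a Brownian bridge. Mack (1987) and Ralescu (1997) gave almost sure Bahadur–Kiefer results for kernel smoothers such as

$$\tilde F_n(x)=\int K(u)F_n(x+uh)\,du,\qquad \tilde Q_n(t)=\inf\{x:\tilde F_n(x)\ge t\}. \tag{1.4}$$

Csörgő and Horváth (1995) showed that smoothing can reduce the order of $D_n$. If $K$ has order $r\ge2$ and $f$ has $2r$ continuous derivatives, their Theorem 3.2 gives a limit law at the rate $(\log(1/h)/(nh))^{1/2}$. At the best bandwidth it allows, this rate is

$$n^{-1/2+1/(4r)}(\log n)^{1/2}. \tag{1.5}$$

Fernandes, Guerre and Horta (2021) obtained a remainder $O_P((\log n/(nh))^{1/2})$ in smoothed quantile regression, uniformly in $h$, after centering at the smoothed population quantile.

These results concern particular estimators. We determine how far any pair can go. Section 2 gives the minimax limit law over Hölder classes of order $\beta\ge1/2$, and the minimax rate for $\beta<1/2$. For a smooth estimator, the difference of the two processes is roughly the quantile process times the relative error of the estimated density. One might therefore expect the limit to be $\|B\|$ times the sup-norm constant of Korostelev (1993), Donoho (1994) and Korostelev and Nussbaum (1999). This is correct when $\beta$ is not an even integer, and it is false for densities with a bounded second derivative. Section 3 asks whether a parametric assumption can take $D_n$ below $n^{-1/2}$. Sections 4 and 5 contain the proofs.

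## 2. Asymptotics over Hölder classes

For $\beta>0$ let $q=\lceil\beta\rceil$ and

$$[g]_\beta=\sup_{x\ne x'}\frac{|g^{(q-1)}(x)-g^{(q-1)}(x')|}{|x-x'|^{\beta-q+1}},\qquad [g]_\beta^*=\inf_{\lambda\in\mathbb R}\,[g+\lambda x^q]_\beta .$$

For integer $\beta$, $[g]^*_\beta$ is half the essential oscillation of $g^{(\beta)}$. Given $L>0$ and $0<m<M<\infty$, let $\mathscr F$ be the class of distribution functions with a density satisfying:

C.1. $f\le M$ on $\mathbb R$;

C.2. $f\ge m$ on $[Q(c),Q(d)]$;

C.3. $[f]_\beta\le L$ on $[Q(c),Q(d)]$.

From now on,

$$h=\left(\frac{2m\log n}{(2\beta+1)L^2n}\right)^{1/(2\beta+1)},\qquad \delta_n=\frac{Lh^\beta}{m}, \tag{2.1}$$

so that $\delta_n$ has order $(\log n/n)^{\beta/(2\beta+1)}$. Taking suprema over functions on the real line, define

$$A_\beta=\sup\{\varphi(0):\|\varphi\|_2\le1,\ [\varphi]_\beta\le1\},\qquad A^*_\beta=\sup\{\varphi(0):\|\varphi\|_2\le1,\ [\varphi]^*_\beta\le1\}. \tag{2.2}$$

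The first is the classical constant of sup-norm estimation. Our problem is governed by the second.

**Theorem 2.1.** *Let $\beta\ge1/2$. For every $y>0$,*

$$\lim_{n\to\infty}\ \sup_{(G_n,R_n)}\ \inf_{F\in\mathscr F}P_F\{D_n\le y\delta_n\}=P\{A_\beta^*\|B\|\le y\}, \tag{2.3}$$

*where the supremum is over all pairs. Moreover, for each $A>A^*_\beta$ there is a kernel $K\in C_c^\infty$ such that the pair (1.4), with the bandwidth (2.1), satisfies*

$$\liminf_{n\to\infty}\inf_{F\in\mathscr F}P_F\{D_n\le y\delta_n\}\ge P\{A\|B\|\le y\}\quad\text{for all }y>0. \tag{2.4}$$

Thus the power of $n$ in (1.5) is already reached at smoothness $\beta=r-1/2$. With $2r$ bounded derivatives, the optimal rate is $(\log n/n)^{1/2-1/(8r+2)}$. Nonlinear smoothing, or estimating $Q$ separately from $F$, does not improve on (1.4) even in the constant.

We next compare the two constants. For $\beta\le1$, the known value of the first is $A_\beta=\{(2\beta+1)(\beta+1)/(4\beta^2)\}^{\beta/(2\beta+1)}$. For the classical problem with $\beta=2$, see Zhao (1997).

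**Theorem 2.2.** *If $\beta$ is not an even integer, then $A_\beta^*=A_\beta$. On the other hand,*

$$A_2\le(225/512)^{1/5}<0.849<0.882<(2700/5041)^{1/5}\le A_2^*. \tag{2.5}$$

We do not know whether $A^*_\beta>A_\beta$ for $\beta=4,6,\dots$.

The gap has a consequence for density estimation. The integral of a second-order kernel estimator with the usual optimal bandwidth is not $n^{1/2}$-consistent [Hjort and Walker (2001)]. Bickel and Ritov (2003) and Giné and Nickl (2010) constructed density estimators that have an efficient integral and still attain the optimal *rate*. The next theorem shows that, for $\beta=2$, every such estimator must lose in the *constant*. Consider the property

$$\inf_{F\in\mathscr F}P_F\Big\{\sup_{Q(a)\le x\le Q(b)}|\hat f_n(x)/f(x)-1|\le y\delta_n\Big\}\to1 \tag{2.6}$$

of jointly measurable, locally integrable estimators $\hat f_n$.

**Theorem 2.3.** *Let $\beta\ge1/2$.*

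(i) *If (2.6) holds with $0<y<A_\beta^*$, then for some $\kappa>0$,*

$$\sup_{F\in\mathscr F}P_F\Big\{\sup_{Q(a)\le u<v\le Q(b)}\Big|\int_u^v(\hat f_n-f)\Big|\ge\kappa\delta_n\Big\}\to1. \tag{2.7}$$

*In particular, the integral of $\hat f_n$ is not uniformly $n^{1/2}$-consistent.*

(ii) *If $y>A^*_\beta$, there is a kernel for which $\tilde F_n'$ satisfies (2.6) and $\tilde F_n-F_n=o_P(n^{-1/2})$, uniformly on $[Q(a),Q(b)]$ and over $\mathscr F$.*

(iii) *If $\beta=2$, some kernel estimator satisfies (2.6) with $y=0.85<A_2^*$.*

The restriction $\beta\ge1/2$ in Theorem 2.1 cannot be removed. We say that a pair *attains* the rate $\varepsilon_n$ over a family of distributions if $D_n=O_P(\varepsilon_n)$ uniformly over it. We say that it *cannot beat* $\varepsilon_n$ if, with the infimum taken over that family,

$$\inf_FP_F\{D_n\le y_n\varepsilon_n\}\to0\quad\text{for every sequence }y_n\to0. \tag{2.8}$$

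**Theorem 2.4.** *Let $0<\beta<1/2$. Over $\mathscr F$, the unsmoothed pair $(F_n,Q_n)$ attains $n^{-\beta/2}$, and no pair can beat this rate.*

## 3. Asymptotics in one-parameter families

The rates above approach $n^{-1/2}$ as $\beta\to\infty$. A formula of Csörgő and Horváth (1995) suggests how this bound might be crossed. The expression in their bias-dominated limits (2.16) and (3.13) is a derivative, namely $\frac12(v^2/f)'$, where $v$ is the leading coefficient of the bias of $\tilde F_n$. An estimation error proportional to $f^{1/2}$ therefore makes no contribution at second order. We look for models in which the error has this form.

Let $\{F_\theta:\theta\in\Theta\}$ be indexed by an open interval, and suppose:

C.4. $Q_\theta(t)$ is infinitely differentiable on $\Theta\times(c,d)$, with $\partial_tQ_\theta>0$ and $\partial_\theta Q_\theta\ne0$ there;

C.5. the $F_\theta$ have densities $f_\theta$, differentiable in quadratic mean at every $\theta$.

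By C.4, the map $(\theta,t)\mapsto(Q_\theta(t),t)$ is a diffeomorphism onto an open set. On that set define a smooth positive function $p(x,t)$ by

$$p(Q_\theta(t),t)=f_\theta(Q_\theta(t))=1/\partial_tQ_\theta(t). \tag{3.1}$$

Fix a nondegenerate compact interval $\Theta_0\subset\Theta$, and let $U$ be the image of $\Theta_0\times[a,b]$. Rates now refer to $\{F_\theta:\theta\in\Theta_0\}$. A pair is *consistent* if $\sup_{[a,b]}|R_n-Q_\theta|\to0$ in $P_\theta$-probability for every $\theta\in\Theta_0$.

**Theorem 3.1.** *Suppose that C.4 and C.5 hold.*

(i) *If $p_x\ne pp_t$ somewhere in $U$, then a consistent pair attains $n^{-1/2}$, and no consistent pair can beat it.*

(ii) *If $p_x=pp_t$ on $U$, and $p_{tt}\neq0$ somewhere in $U$, then a consistent pair attains $n^{-1}$, and no pair can beat it.*

(iii) *If $p_x=pp_t$ and $p_{tt}=0$ on $U$, then on $\Theta_0\times[a,b]$ either*

$$Q_\theta(t)=\gamma(\theta)+\sigma t\qquad\text{or}\qquad Q_\theta(t)=x_0+\frac{\gamma(\theta)}{t_0-t}, \tag{3.2}$$

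*with constants $\sigma>0$, $x_0$ and $t_0\notin[a,b]$. For these families a consistent pair has $D_n=0$ for every sample.*

The rate $n^{-1/2}$ can thus be improved precisely when $p$ solves the inviscid Burgers equation. The rate $n^{-1}$ can be improved precisely when, between the levels $a$ and $b$, the family has the shape of a uniform location family or of a possibly reflected Pareto scale family of index one.

All three cases occur. In a location family $p$ depends on $t$ alone, so (i) applies unless the density is constant on $[Q(a),Q(b)]$. For (ii), take $p(x,t)=\frac12(x+(x^2+4t)^{1/2})$ and solve $\partial_tQ_\theta=1/p(Q_\theta,t)$ on $[c,d]$ with $Q_\theta(a)=\theta$. In this example, and in examples of the form (3.2), C.5 is obtained by attaching exponential tails that keep the density continuous.

## 4. Proofs of Theorems 2.1–2.3

In the probabilistic arguments of this section $\beta\ge1/2$, and order symbols are uniform over $\mathscr F$. The length of $[Q(c),Q(d)]$ lies between $(d-c)/M$ and $1/m$. By C.1, C.3 and interpolation, $f$ is Hölder of order $\beta\wedge1$ there, with a uniform constant. Hence, on this interval,

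$$f(x)-f(x')=O(n^{-(\beta\wedge1)/2})=o(\delta_n)\quad\text{if }x-x'=O(n^{-1/2}). \tag{4.1}$$

For $K$ supported in $[-T,T]$, put

$$\nu(K)=\sup\Big\{\Big|\varphi(0)-\int K\varphi\Big|:[\varphi]_\beta\le1\text{ on }[-T,T]\Big\}.$$

Our first lemma adapts the usual duality of optimal recovery [cf. Donoho (1994)] to the seminorm $[\cdot]_\beta^*$.

**Lemma 4.1.** *For every $\beta>0$ we have $0<A_\beta^*<\infty$, and the following hold.*

(i) *If $A>A^*_\beta$, there is $K\in C_c^\infty$ with $\int K=1$, $\int u^iK(u)\,du=0$ for $1\le i\le q$, and $\nu(K)+\|K\|_2<A$.*

(ii) *If $0<A<A^*_\beta$, there are an even $\varphi\in C_c^\infty$ and a real $\lambda$ such that*

$$\varphi(0)=A,\qquad\int\varphi=0,\qquad\|\varphi\|_2<1,\qquad[\varphi+\lambda x^q]_\beta<1. \tag{4.2}$$

*Unless $\beta$ is an even integer, we can take $\lambda=0$.*

*Proof.* Positivity is clear. For $T\ge1$, define $A(T)$ like $A_\beta^*$, with both constraints restricted to $[-T,T]$. A function admissible for $A(T)$ has the form $P+g$, where $P$ is a polynomial of degree at most $q$, $[g]_\beta\le1$, and $g^{(i)}(0)=0$ for $i<q$. Then $|g^{(i)}(x)|\le|x|^{\beta-i}$ for $i<q$. The $L_2$ constraint on $[-1,1]$ now bounds the coefficients of $P$ in terms of $\beta$. Thus $A(T)<\infty$, and the Arzelà–Ascoli theorem and Fatou's lemma give $A(T)\downarrow A_\beta^*$ as $T\to\infty$.

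(i) Choose $T$ with $A(T)<A$. The functional $(\varphi,\varphi)\mapsto\varphi(0)$ is defined on the diagonal of the product of $L_2[-T,T]$ with the Hölder space on $[-T,T]$. There it is dominated by the seminorm $A(T)\max(\|\varphi_1\|_2,[\varphi_2]_\beta^*)$. A Hahn–Banach extension acts on the first factor by some $K\in L_2[-T,T]$, and

$$\|K\|_2+\sup\Big\{\Big|\varphi(0)-\int K\varphi\Big|:[\varphi]_\beta^*\le1\Big\}\le A(T).$$

Since $[\cdot]^*_\beta$ vanishes on polynomials of degree at most $q$, $K$ has the required moments. Approximate $K$ in $L_2$ by functions $K_1\in C_c^\infty(-T,T)$ with the same moments of orders $0,\dots,q$. This is possible because only finitely many linear constraints are imposed. As $|\nu(K_1)-\nu(K)|\le\int|K_1-K||u|^\beta du$, part (i) follows.

(ii) Start from $\varphi$ and $\lambda$ with $\varphi(0)>A$ that satisfy the two inequalities in (4.2). Convolution with a narrow smooth probability density preserves these properties and puts $\varphi$ in the Sobolev space $H^{q+1}(\mathbb R)$. The norm of this space dominates $|\varphi(0)|$, $\|\varphi\|_2$ and $[\varphi]_\beta$, up to constants. Functions in $C_c^\infty$ with integral zero are dense in it, because $T^{-1}g(\cdot/T)\to0$ in $H^{q+1}$ for $g\in C_c^\infty$. We may therefore assume that $\varphi\in C_c^\infty$ and $\int\varphi=0$.

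If $\beta$ is not an integer, then $[x^q]_\beta=\infty$, which forces $\lambda=0$. Now replace $\varphi+\lambda x^q$ by its even part. This removes $\lambda$ when $q$ is odd. Finally, multiply by $A/\varphi(0)$. □

*Proof of Theorem 2.2.* Clearly $A_\beta\le A_\beta^*$, so the first assertion follows from Lemma 4.1(ii).

Let $\beta=2$. The Epanechnikov kernel on $[-T,T]$ has $\|K\|_2^2=3/(5T)$ and $\nu(K)\le\frac12\int u^2K=T^2/10$. With $T^5=15/4$, we get

$$A_2\le\nu(K)+\|K\|_2\le T^2/2=(225/512)^{1/5}. \tag{4.3}$$

For the lower bound, let

$$g(x)=\begin{cases}1-\frac34x^2,&|x|\le1/\sqrt3,\\[2pt] \frac14\big(4/\sqrt3-|x|\big)_+^2,&|x|>1/\sqrt3.\end{cases}$$

This function is continuously differentiable, $|g''+\frac12|\le1$ almost everywhere, and $\|g\|_2^2=71/(30\sqrt3)$. Hence $Ag(x/\sqrt A)$ is admissible for $A_2^*$ when $A^5=2700/5041$. □

Let $\Lambda=[Q(c'),Q(d')]$, where $c<c'<a<b<d'<d$, and write $\tilde f_n=\tilde F_n'$.

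**Lemma 4.2.** *If $K\in C_c^\infty$ and $\nu(K)<\infty$, then*

$$\sup_\Lambda|\tilde f_n/f-1|\le\big(\nu(K)+\|K\|_2+o_P(1)\big)\delta_n. \tag{4.4}$$

*Proof.* On $\Lambda$, the bias of $\tilde f_n(x)$ is at most $\nu(K)Lh^\beta\le\nu(K)f(x)\delta_n$. Its variance is at most $(1+o(1))f(x)\|K\|_2^2/(nh)$. By (2.1),

$$\tfrac12\,mnh\,\delta_n^2=\frac{\log n}{2\beta+1}. \tag{4.5}$$

For $z>\|K\|_2$, Bernstein's inequality therefore gives

$$P\{|\tilde f_n(x)-E\tilde f_n(x)|>zf(x)\delta_n\}\le2n^{-(1+\eta)/(2\beta+1)}$$

for some $\eta>0$ and all large $n$. The sum of these probabilities over a grid of mesh $h/\log n$ tends to zero.

The derivative of $\tilde f_n-E\tilde f_n$ is $O_P(\delta_n/h)$ uniformly on $\Lambda$. To see this, apply Bernstein's inequality with $K'$ on a grid of mesh $n^{-2}$, and use the deterministic bound $O(h^{-3})$ for the second derivative. Interpolation between the points of the first grid thus costs $o_P(\delta_n)$. □

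*Proof of (2.4).* Take $K$ from Lemma 4.1(i). Its moment conditions give, on $\Lambda$,

$$E\tilde F_n-F=O(h^{\beta+1})=o(n^{-1/2}).$$

We can write $n^{1/2}(F_n-F)=e_n\circ F$, where $e_n$ is a uniform empirical process. Its asymptotic equicontinuity and C.1 yield

$$\sup_\Lambda|\tilde F_n-F_n|=o_P(n^{-1/2}). \tag{4.6}$$

Condition C.1 also gives $\sup_{\mathbb R}|\tilde F_n-F|=o_P(1)$. With probability tending to one, therefore, $\tilde Q_n(t)\in\Lambda$ and $\tilde F_n(\tilde Q_n(t))=t$ for all $t\in[a,b]$. On this event,

$$\tilde F_n(Q(t))-t=\tilde f_n(\xi_t)\,(Q(t)-\tilde Q_n(t))$$

for some $\xi_t$ between $Q(t)$ and $\tilde Q_n(t)$. By (4.4) and (4.6), $\xi_t-Q(t)=O_P(n^{-1/2})$ uniformly in $t$. Using (4.1), we obtain

$$\begin{aligned}D_n&=\sup_{a\le t\le b}n^{1/2}|\tilde F_n(Q(t))-t|\,\Big|1-\frac{f(Q(t))}{\tilde f_n(\xi_t)}\Big|\\&\le\Big(A\sup_{[a,b]}|e_n|+o_P(1)\Big)\delta_n.\end{aligned}$$

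Donsker's theorem and the continuity of the distribution of $\|B\|$ give (2.4). □

We turn to the bound for arbitrary pairs. The prior combines two familiar devices: narrow bumps, as in Korostelev (1993), and smooth perturbations of order $n^{-1/2}$, as in local asymptotic minimax theory [Hájek (1972)]. Here the bumps have a single sign and random positions. The two parts will be linked by a telescoping identity, related to the smallness of the integrated Bahadur–Kiefer process found by Vervaat (1972).

Fix $0<A<A_\beta^*$ and take $\varphi,\lambda$ from Lemma 4.1(ii). Fix $a<\tau_1<\dots<\tau_k<b$, and $\varepsilon>0$ with $m(1+\varepsilon)<M$. Put $\mu=m(1+\varepsilon/2)$ and $z_j=\tau_j/\mu$. All densities in the construction are supported on $[0,1/\mu]$.

If $\lambda=0$, let $f_0=\mu$. Otherwise $\beta=q$ is even. In that case take an even $\psi\in C_c^\infty$ with $\int\psi=0$, $|\psi^{(q)}|\le1$, and $\psi^{(q)}=1$ near zero. To construct $\psi^{(q)}$, start with a very narrow plateau and cancel its moments of orders $0,\dots,q$ by small multiples of fixed functions supported in $1\le|x|\le2$. Then set

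$$f_0(x)=\mu+L\lambda q!\,\sigma^q\sum_j\psi((x-z_j)/\sigma),$$

with a fixed, sufficiently small $\sigma>0$. In both cases $m<f_0<m(1+\varepsilon)$, $|f_0^{(q)}|\le L|\lambda|q!$, and $F_0(z_j)=\tau_j$.

Choose short disjoint closed intervals $J_j$ centered at $z_j$, with $F_0(J_j)\subset(a,b)$ and $f_0^{(q)}=L\lambda q!$ on $J_j$. Let $J$ be their union. Choose smooth functions $\chi_j$ that vanish at $0$ and $1/\mu$, equal $1$ on $J_j$, and equal $0$ on the other $J_i$. Define

$$I=\Big(\int\chi_i'\chi_j'/f_0\Big)_{i,j\le k}.$$

If $\chi_j\circ F_0^{-1}$ were the piecewise linear hat functions with knots $0,\tau_1,\dots,\tau_k,1$, then $I^{-1}$ would be the covariance matrix $\Sigma$ of $(B(\tau_j))_{j\le k}$. By taking the $J_j$ short and approximating these hats, we can make $I^{-1}$ as close to $\Sigma$ as we wish. None of these choices depends on $n$.

Now divide each $J_j$ into equal *cells* of length $(1+o(1))h\log n$. The *core* $C^\circ$ of a cell $C$ consists of its points at distance at least $h(\log n)^{1/2}$ from both ends. Independently, each cell is *occupied* with probability $p_n=1/\log n$, and is otherwise *empty*. An occupied cell receives a center uniformly distributed on its core. Let $\omega$ be the set of centers. Independently of $\omega$, let $\theta$ be uniform on $[-N,N]^k$, with $N$ fixed. Given $(\theta,\omega)$, draw the sample from

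$$f_{\theta,\omega}=f_0+n^{-1/2}\sum_j\theta_j\chi_j'+\sum_{\xi\in\omega}\varphi_\xi,\qquad\varphi_\xi(x)=m\delta_n\,\varphi\Big(\frac{x-\xi}h\Big). \tag{4.7}$$

Denote the joint law by $\mathbb P$.

For large $n$, all these distributions belong to $\mathscr F$, their densities lie between $m$ and $m(1+\varepsilon)$ on $[0,1/\mu]$, and $F_{\theta,\omega}(J)\subset[a,b]$. Only C.3 needs comment. The $\theta$-term has seminorm $O(n^{-1/2})$. For integer $\beta$, the $q$th derivative of the remaining terms is bounded by $L[\varphi+\lambda x^q]_\beta<L$. For other $\beta$, $f_0$ is constant and each bump has seminorm $L[\varphi]_\beta<L$. The supports of distinct bumps are at distance much greater than $h$, so difference quotients involving two bumps are $o(1)$.

The perturbations in (4.7) live on disjoint sets. Hence the likelihood ratio with respect to $f_0$ is

$$Z_n(\theta)\prod_{\xi\in\omega}\ell(\xi), \tag{4.8}$$

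where

$$Z_n(\theta)=\prod_{i\le n}\Big(1+n^{-1/2}\sum_j\theta_j\frac{\chi_j'(X_i)}{f_0(X_i)}\Big),\qquad\ell(\xi)=\prod_{i\le n}\Big(1+\frac{\varphi_\xi(X_i)}{f_0(X_i)}\Big).$$

The next lemma says that no set of appreciable length, chosen from the data, can avoid all the centers. We write $|E|$ for Lebesgue measure.

**Lemma 4.3.** *Let $E\subset J$ depend on the sample and on $\theta$, with jointly measurable indicator. For every $\kappa>0$,*

$$\mathbb P\{\omega\cap E=\varnothing,\ |E|>\kappa\}\to0.$$

*The same holds if $\theta$ is fixed at zero.*

*Proof.* By (4.8), the cells are conditionally independent given the sample and $\theta$. The conditional probability that a cell $C$ has its center in $dx$ is $\pi(x)\,dx$, where $\pi=0$ outside the cores and

$$\pi(x)=\frac{p_n\ell(x)}{|C^\circ|\,W_C}\quad(x\in C^\circ),\qquad W_C=1-p_n+\frac{p_n}{|C^\circ|}\int_{C^\circ}\ell.$$

Consequently,

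$$\mathbb P\{\omega\cap E=\varnothing\mid X_1,\dots,X_n,\theta\}\le\exp\Big(-\int_E\pi\Big). \tag{4.9}$$

Fix $x\in C^\circ$ and condition on $C$ being empty, an event of probability $1-p_n$. The observations in $C$ then have the same law as under $f_0$. Thus $W_C$ has mean one, so $W_C\le\log n$ with probability tending to one. Also, $\log\ell(x)$ has variance $O(\log n)$ and, by (4.5), mean

$$-(1+o(1))\frac n2\int\frac{\varphi_x^2}{f_0}\ \ge\ -(1+o(1))\|\varphi\|_2^2\,\frac{\log n}{2\beta+1}.$$

Finally, $p_n/|C^\circ|=n^{1/(2\beta+1)+o(1)}$. Put $\eta=(1-\|\varphi\|_2^2)/(4\beta+2)>0$. Chebyshev's inequality gives $\mathbb P\{\pi(x)<n^\eta\}\to0$, uniformly over the cores.

The cores cover $J$ up to a set of measure $o(1)$. By Fubini's theorem, $|\{x\in J:\pi(x)<n^\eta\}|\to0$ in probability. When this measure is below $\kappa/2$ and $|E|>\kappa$, the bound (4.9) is at most $\exp(-\kappa n^\eta/2)$. □

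*Proof of Theorem 2.1.* Letting $A\downarrow A_\beta^*$ in (2.4) gives one half of (2.3). For the other half, take any sequence of pairs and let $S=\{D_n\le y\delta_n\}$, with $D_n$ computed at $F_{\theta,\omega}$. The infimum in (2.3) is at most $\mathbb P(S)$.

For $x\in J_j$ put $t_\theta(x)=F_0(x)+n^{-1/2}\theta_j$. Since $\varphi$ is even and has integral zero, $F_{\theta,\omega}(x)=t_\theta(x)$ both in empty cells and at centers. The density is $f_0(x)$ in empty cells and $f_0(x)+Am\delta_n$ at centers. Define

$$E_\theta=\big\{x\in J:\ n^{1/2}\big|H_n\big(x,t_\theta(x),f_0(x)+Am\delta_n\big)\big|>y\delta_n\big\}.$$

This set is determined by the sample and $\theta$, and on $S$ it contains no center. Let $O_\omega$ be the union of the occupied cells, whose expected length is $p_n|J|$. By Lemma 4.3 there are numbers $\kappa_n\to0$ such that

$$\mathbb P(S)=\mathbb P(S')+o(1),\qquad S'=S\cap\{|E_\theta|+|O_\omega|\le\kappa_n\}. \tag{4.10}$$

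Put $w=(1+\varepsilon)^2y/A$. We claim that, for all large $n$, every sample and every $\omega$,

$$\{\theta:S'\text{ holds}\}\ \text{ is contained in a translate of }[-w,w]^k. \tag{4.11}$$

Suppose instead that $S'$ holds for $\theta^1$ and $\theta^2$, and that $s=\theta_j^1-\theta_j^2>2w$ for some $j$. Note that $s\le2N$. Write $F^i=F_{\theta^i,\omega}$. On $J_j$ these functions have a common density $f$, and $F^1=F^2+sn^{-1/2}$. For $x\in J_j$ put

$$g_i(x)=n^{1/2}\big(x-R_n(F^i(x))\big),\qquad\Delta_i(x)=n^{1/2}H_n(x,F^i(x),f(x)),$$

and

$$v=\frac{\Delta_2-\Delta_1}f=\frac sf-(g_2-g_1). \tag{4.12}$$

Since $|\Delta_i|\le y\delta_n$,

$$|v|\le2y\delta_n/m\quad\text{throughout }J_j. \tag{4.13}$$

Outside $\mathscr N=E_{\theta^1}\cup E_{\theta^2}\cup O_\omega$, a set of measure at most $2\kappa_n$, we also have

$$|\Delta_i-Am\delta_ng_i|\le y\delta_n,\qquad i=1,2.$$

These inequalities imply $|g_i|\le2y/(Am)$. Subtracting them and using (4.12), we also find

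$$(f+Am\delta_n)\,v\ge(Ams/f-2y)\,\delta_n\ge2\varepsilon y\delta_n.$$

For large $n$, therefore,

$$v\ge2\varepsilon y\delta_n/M\quad\text{and}\quad|g_2|\le2y/(Am)\qquad\text{on }J_j\setminus\mathscr N. \tag{4.14}$$

On the other hand, $v$ is almost an increment of $g_2$. Define $x^+$ by $F^2(x^+)=F^1(x)$. Whenever $x,x^+\in J_j$, (4.1) gives

$$g_2(x^+)=g_1(x)+n^{1/2}(x^+-x)=g_1(x)+s/f(x)+o(\delta_n).$$

Thus, with a uniform deterministic bound on the error,

$$g_2(x^+)-g_2(x)=v(x)+o(\delta_n). \tag{4.15}$$

Let $[u_1,u_2]=F^2(J_j)$, and let $\bar g$ be $g_2\circ(F^2)^{-1}$ truncated at the levels $\pm(1+2y/(Am))$. Consider

$$\int_{u_1}^{u_2-sn^{-1/2}}\big\{\bar g(u+sn^{-1/2})-\bar g(u)\big\}\,du. \tag{4.16}$$

By (4.13) and (4.15), the integrand is $O(\delta_n)$ everywhere. Outside $F^2(\mathscr N)$, which has measure at most $2M\kappa_n$, neither term is affected by the truncation. There (4.14) and (4.15) show that the integrand is at least $\varepsilon y\delta_n/M$. As $u_2-u_1\ge m|J_j|$, the integral exceeds a fixed positive multiple of $\delta_n$. But (4.16) telescopes to two integrals of the bounded function $\bar g$ over intervals of length $sn^{-1/2}$. It is therefore $O(n^{-1/2})=o(\delta_n)$. This contradiction proves (4.11).

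For a continuous function $Z$ on $[-N,N]^k$, define

$$\Psi(Z)=(2N)^{-k}\sup_{z\in\mathbb R^k}\int_{[-N,N]^k\cap(z+[-w,w]^k)}Z(\theta)\,d\theta.$$

The process $Z_n$ involves only the observations outside $J$, so its law under $f_{0,\omega}$ does not depend on $\omega$. By (4.8) and (4.11),

$$\mathbb P(S')\le E_{f_0}\Psi(Z_n).$$

Let $Y$ be $N(0,I^{-1})$, with density $\phi$. Taylor's formula and the central limit theorem show that, under $f_0$, $Z_n$ converges in law in the uniform norm to $Z(\theta)=\phi(Y-\theta)/\phi(Y)$. The variables $\Psi(Z_n)$ are uniformly integrable, since $E_{f_0}Z_n(\theta)^2=(1+\theta^TI\theta/n)^n$ is bounded. Hence $E_{f_0}\Psi(Z_n)$ converges to

$$(2N)^{-k}\int_{\mathbb R^k}\ \sup_z\int_{[-N,N]^k\cap(z+[-w,w]^k)}\phi(u-\theta)\,d\theta\,du.$$

By Anderson's (1955) inequality, a centered normal law gives at least as much mass to $[-w,w]^k$ as to any translate of it. Use this when $\|u\|_\infty\le N+N^{1/2}$. For other $u$, enlarge the inner domain to $[-N,N]^k$. Together with (4.10), this yields

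$$\limsup_{n\to\infty}\inf_{F\in\mathscr F}P_F\{D_n\le y\delta_n\}\le(1+N^{-1/2})^kP\{\|Y\|_\infty\le w\}+P\{\|Y\|_\infty>N^{1/2}\}.$$

Let successively $N\to\infty$, $I^{-1}\to\Sigma$, $\varepsilon\to0$ and $A\uparrow A^*_\beta$. The right side tends to $P\{A_\beta^*\max_j|B(\tau_j)|\le y\}$. Letting the knots increase to a dense subset of $[a,b]$ completes the proof. □

*Proof of Theorem 2.3.* Part (ii) follows from Lemma 4.1(i), (4.4) and (4.6). For (iii), apply Lemma 4.2 to a smooth, even, nonnegative approximation of the kernel in (4.3).

For (i), use (4.7) with $k=1$, $\theta=0$ and $(1+\varepsilon)^2y<A<A_\beta^*$. Put

$$E=\{x\in J:\hat f_n(x)-f_0(x)<\varepsilon ym\delta_n\}.$$

On the event in (2.6), every center satisfies $\hat f_n-f_0\ge(A-(1+\varepsilon)y)m\delta_n$, and so lies outside $E$. By Lemma 4.3, $|E|\to0$ in $\mathbb P$-probability. On the same event, $\hat f_n-f_0=O(\delta_n)$ throughout $J$. Since the bumps have integral zero,

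$$\int_J(\hat f_n-f_{0,\omega})=\int_J(\hat f_n-f_0)\ge\tfrac12\varepsilon ym|J|\,\delta_n$$

with $\mathbb P$-probability tending to one. This implies (2.7). □

## 5. Proofs of Theorems 2.4 and 3.1

Write $e=n^{-1/2}$. In both lower bounds we find a small grid on which $H_n$ is small, and then eliminate the estimators by differencing.

**Lemma 5.1.** *Let $\Gamma$ be a jointly measurable random subset of an axis-parallel square of side $e$. Suppose that each point of the square belongs to $\Gamma$ with probability at least $2\kappa>0$. Then, with probability at least $\kappa$, $\Gamma$ contains a grid $\{x_1,x_2,x_3\}\times\{s,t\}$ in which $|s-t|$ and all $|x_i-x_j|$, $i\ne j$, are at least $\kappa^2e/10$.*

*Proof.* By Fubini's theorem, the area of $\Gamma$ is at least $\kappa e^2$ with probability at least $\kappa$. On this event, the Cauchy–Schwarz inequality shows that the horizontal sections satisfy

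$$\iint|\Gamma_s\cap\Gamma_t|\,ds\,dt\ge\kappa^2e^3.$$

The region $|s-t|<\kappa^2e/4$ contributes at most half of this bound. Hence some $s,t$ outside that region have $|\Gamma_s\cap\Gamma_t|\ge\kappa^2e/2$. A set of this measure cannot be covered by two intervals of length $\kappa^2e/5$, so the three points can be chosen in turn. □

*Proof of Theorem 2.4.* Uniformly over $\mathscr F$ and $t\in[a,b]$, we have $Q_n(t)-Q(t)=O_P(e)$. By C.3,

$$f(Q(t))(Q(t)-Q_n(t))=t-F(Q_n(t))+O_P(e^{1+\beta}).$$

Applying (1.3) to the uniform variables $F(X_i)$, we get

$$D_n=O_P\big(n^{-1/4}(\log n)^{1/2}+e^\beta\big)=O_P(e^\beta).$$

For the lower bound, take $m<\mu<M$ and $z=(a+b)/(2\mu)$. Let $\psi\in C_c^\infty$ be odd, with $[\psi]_\beta<L$ and with constant nonzero slope on $[0,1]$. Let $\chi\in C_c^\infty(0,1/\mu)$ equal one near $z$. For large $n$, the densities

$$f_\theta(x)=\mu+e^\beta\psi((x-z)/e)+e\theta\chi'(x),\qquad0\le x\le1/\mu,\quad|\theta|\le M+1,$$

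define members of $\mathscr F$. Their log-likelihood ratios with respect to $f_0$ are $\sum_i\log(1+e\theta\chi'(X_i)/\mu)$, with the same law under $f_0$ as under the uniform density. They are thus locally asymptotically normal, and the sample laws under any such sequence $f_{\theta_n}$ are contiguous to those under $f_0$.

Every point $(x,t)$ of $[z,z+e]\times[F_0(z),F_0(z)+e]$ lies on the graph of one of these $F_\theta$, and $f_\theta(x)=f_0(x)$ there. Suppose that (2.8) fails for $\varepsilon_n=e^\beta$ and some $y_n\to0$. By contiguity, along a subsequence,

$$P_{f_0}\{|H_n(x,t,f_0(x))|\le y_ne^{1+\beta}\}$$

is bounded away from zero uniformly over the square. Choose a sample and a grid as in Lemma 5.1. By (1.1),

$$\frac{H_n(x,s,f_0(x))-H_n(x,t,f_0(x))}{(t-s)f_0(x)}=\frac1{f_0(x)}+\frac{R_n(s)-R_n(t)}{t-s}.$$

The left side is $o(e^\beta)$ at $x_1$ and $x_2$. The values of the right side at these points differ by at least a constant times $e^\beta$, a contradiction. □

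*Proof of Theorem 3.1.* Abbreviate $H(x,t)=H_n(x,t,p(x,t))$.

We begin with attainment. Let $\hat\theta$ minimize $|Q_\theta(a)-Q_n(a)|$ over $\Theta_0$. By C.4, $\hat\theta-\theta=O_P(e)$ uniformly on $\Theta_0$. Take $G_n=F_{\hat\theta}$ and $R_n=Q_{\hat\theta}$, and put $x=Q_\theta(t)$ and $\hat x=Q_{\hat\theta}(t)$. By (3.1), the first two derivatives of $F_{\hat\theta}$ at $\hat x$ are $p$ and $p_x+pp_t$, evaluated at $(\hat x,t)\in U$. Taylor's formula gives, uniformly for small $|x-\hat x|$,

$$H(x,t)=\tfrac12(pp_t-p_x)(\hat x,t)\,(x-\hat x)^2+O(|x-\hat x|^3). \tag{5.1}$$

Hence this consistent pair attains the rates in (i) and (ii).

For the lower bounds, put $j=1$ in case (i) and $j=2$ in case (ii). Choose an interior point $(x_*,t_*)=(Q_{\theta_*}(t_*),t_*)$ of $U$ at which $pp_t-p_x\ne0$ in the first case, and $p_{tt}\ne0$ in the second. Every point of $[x_*,x_*+e]\times[t_*,t_*+e]$ lies on the graph of some $F_\theta$ with $\theta-\theta_*=O(e)$. By C.5, the sample laws at such parameters are contiguous to those at $\theta_*$ [van der Vaart (1998), Theorem 7.2 and Example 6.5].

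Suppose that (2.8) fails for $\varepsilon_n=e^j$. As in the preceding proof, contiguity and Lemma 5.1 provide, along a subsequence, samples and grids on which $H=o(e^{j+1})$. In case (i), consistency allows us to choose these samples so that also $\sup_{[a,b]}|R_n-Q_{\theta_*}|\to0$. For the two levels $s,t$ of the grid, define

$$V(x)=\frac{H(x,s)-H(x,t)}{(t-s)\,p(x,s)},\qquad w(x)=\frac{p(x,t)-p(x,s)}{(t-s)\,p(x,s)}.$$

The estimator $G_n$ cancels, and we are left with the smooth function

$$V(x)=\frac1{p(x,s)}+w(x)(x-R_n(t))+\frac{R_n(s)-R_n(t)}{t-s}. \tag{5.2}$$

Since $V(x_i)=o(e^j)$, the mean value theorem for divided differences shows that $V'=o(1)$ at some point of $[x_*,x_*+e]$. In case (ii), also $V''=o(1)$ at some point of this interval.

Uniformly on the interval, $w$, $w'$ and $w''$ converge to $p_t/p$ and its first two $x$-derivatives at $(x_*,t_*)$. Thus

$$V'(x)=\frac{pp_t-p_x}{p^2}(x_*,t_*)+w'(x)(x-R_n(t))+o(1). \tag{5.3}$$

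In case (i), $x-R_n(t)\to0$. Then $V'$ converges uniformly to a nonzero number, a contradiction.

In case (ii), the first term of (5.3) vanishes. Near $(x_*,t_*)$, the Burgers equation gives

$$(p_t/p)_x=(p_x/p)_t=p_{tt},\qquad(1/p)_{xx}=-(p_t/p)_x=-p_{tt}.$$

So $w'\to p_{tt}(x_*,t_*)\ne0$. Evaluating (5.3) where $V'=o(1)$, we conclude that $R_n(t)\to x_*$, without any consistency assumption. Now (5.2) gives

$$V''(x)=(1/p)_{xx}(x,s)+2w'(x)+w''(x)(x-R_n(t))\to p_{tt}(x_*,t_*)\ne0$$

uniformly, again a contradiction.

It remains to prove (iii). Put $u=p_t$. On the connected interior of $U$, we have $u_t=0$ and $u_x=(pp_t)_t=u^2$. By uniqueness for ordinary differential equations, the zero set of $u$ is both open and closed there.

If $u\equiv0$, then $p$ is constant, which gives the first family in (3.2). Otherwise $u$ has no zeros, and both $x+1/u$ and $t-p/u$ have zero gradient. Call their values $x_0$ and $t_0$. Then $p=(t-t_0)u$ on $U$, so $t_0\notin[a,b]$, and

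$$p(x,t)=\frac{t_0-t}{x-x_0}.$$

Solving $\partial_tQ_\theta=1/p(Q_\theta,t)$ gives the second family in (3.2).

In either case take $R_n=Q_{\hat\theta}$, and let $G_n$ be the algebraic inverse of the formula in (3.2). That is,

$$G_n(x)=\frac{x-\gamma(\hat\theta)}\sigma\qquad\text{or}\qquad G_n(x)=t_0-\frac{\gamma(\hat\theta)}{x-x_0},$$

with any value at $x_0$ in the second case. Substitution in (1.1) gives $H\equiv0$ on $U$, and hence $D_n=0$. □
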